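\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}

\def\reals{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\hH{{\widehat H}}
\def\hJ{{\widehat J}}
\def\one{{\mathbf 1}}
\def\cF{{\cal F}}
\def\cU{{\cal U}}
\def\cG{{\cal G}}
\def\cD{{\cal D}}
\def\cA{{\cal A}}
\def\sH{{\mathsf H}}
\def\eps{\varepsilon}
\def\sn{{\rm sn}}

\title{Density Functional Estimators without Smoothness:\\ Minimax Rates under Piecewise Convex Contours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators of $\int f^\alpha$ and of the R\'enyi entropy lose accuracy on data with several scales or with sharp boundaries. We determine how much of this loss is unavoidable. The density is only assumed to have convex level sets on each of a bounded number of unknown polyhedral pieces, and a bounded gap between two of its R\'enyi entropies. It may have several modes, infinitely many jumps, poles, heavy tails and arbitrarily strong correlations. We find the minimax exponent for every order $\alpha>0$ and every dimension $d$. Unknown boundaries cost $n^{-2(\alpha+1)/(\alpha(d+1)+2)}$ at integer orders $\alpha\ge2$, and $n^{-2/(d+1)}$ at all other orders. In particular, for $d\geq 3$ the Shannon entropy is easier to estimate under this shape constraint than under two bounded derivatives. The estimator rests on two new tools: a confidence band for multivariate unimodal densities, and a kernel that measures the intersection volume of arbitrary convex sets without knowing their orientations.
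\end{abstract}

\section{Introduction}

Many tasks in statistics and information theory require an integral functional of a density rather than the density itself. Given $n$ i.i.d.\ samples from a density $f$ on $\reals^d$, we consider the estimation of
\[
J_\alpha(f)\equiv\int\phi(f(x))\,dx\,,\qquad
\phi(y)=\begin{cases}y^\alpha,&\alpha\ne1,\\-y\log y,&\alpha=1,\end{cases}
\]
and of the R\'enyi entropy $H_\alpha=\log J_\alpha/(1-\alpha)$. With this convention $H_1=J_1$ is the Shannon entropy. We write $H_0$ for the logarithm of the volume of $\{f>0\}$.

Gao, Oh and Viswanath \cite{GOV17} point to two obstacles: data that live on several scales, and sharp boundaries. They address them with fixed-$k$ nearest neighbor bandwidths and local Gaussian fits. They show consistency for twice differentiable densities under a boundedness ansatz, and leave the rate open, singling out densities with sharp boundaries. Behind their question is one about all estimators. How much boundary bias can be removed when the location, orientation and sharpness of the boundaries are all unknown? The minimax theory for smoothness classes \cite{BM95,BSY19,JGH18,HJWW20} excludes such densities. Boundary corrections such as \cite{SRH10} require a density that is smooth and positive up to the edge of its support.

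We answer the question for a class with no smoothness at all. Call a function $f\ge0$ {\em unimodal} if every level set $\{f\ge\tau\}$ is convex. Fix an integer $m\ge0$ and numbers $M>0$, $0\le a<\min\{1,\alpha\}$ and $\max\{1,\alpha\}<b<\infty$. Let $\cF$ be the set of densities such that
\begin{itemize}
\item[(a)] some $m$ hyperplanes cut $\reals^d$ into chambers on each of which $f$ is unimodal;
\item[(b)] $H_a(f)$ and $H_b(f)$ are finite, and $H_a(f)-H_b(f)\le M$.
\end{itemize}
The hyperplanes are unknown, and $\cF$ is invariant under all invertible affine maps. For suitable parameters it contains all Gaussians, all log-concave densities, and Student densities. Condition (a) also holds whenever the level sets split into disjoint convex clusters and the number of modes is bounded, since any two branches of the cluster tree can be separated by a hyperplane.

Our main result, Theorem~\ref{thm:main}, is that the minimax error for $H_\alpha$ over $\cF$ is $n^{-\Gamma+o(1)}$, where
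\begin{equation}\label{eq:Gamma}
\Gamma=\min\Big\{\frac12,\ \gamma,\ \frac{\alpha-a}{1-a},\ \frac{b-\alpha}{b-1}\Big\}\,,\qquad
\gamma=\begin{cases}\dfrac{2(\alpha+1)}{\alpha(d+1)+2},&\alpha\in\{2,3,\dots\},\\[2ex]\dfrac2{d+1},&\text{otherwise.}\end{cases}
\end{equation}
The four terms are the prices of sampling noise, boundaries, tails and poles. The sections proceed as follows.
\begin{itemize}
\item In Section~\ref{sec:band}, we enclose a unimodal density between two unimodal functions computed from the data. Resubstitution based on this band attains \eqref{eq:Gamma} unless $\alpha\in\{2,3,\dots\}$.
\item In Section~\ref{sec:kernel}, we treat polynomial functionals. A directional kernel resolves the boundaries below the scale at which they can be located.
\item In Section~\ref{sec:rates}, we allow several modes and an unknown scale, and give the matching lower bound.
\end{itemize}

Throughout, $|K|$ is the volume of $K$ and $\kappa=2/(d+1)$. Constants, including those in $\lesssim$ and $\asymp$, depend only on the fixed parameters. We write $x\lessapprox y$ if $x\le C_\eta n^\eta y$ for every $\eta>0$, and we take $n$ large.

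\section{Confidence Band for Unimodal Densities}\label{sec:band}

Fix $C_V\geq1$ and put $V(\tau)=C_V\min\{\tau^{-a},\tau^{-b}\}$. Let $\cU$ be the set of unimodal $f$ with $\int f\le1$ and $|\{f\ge\tau\}|\le V(\tau)$ for all $\tau>0$. We allow mass less than one in order to restrict to a chamber later. An observation is then missing with probability $1-\int f$.

For a convex set $K$ and $v>0$, let $K[v]=\{z:|K\cap(2z-K)|\ge v\}$. This is a convex subset of $K$. We use the following classical facts.

\begin{lemma}\label{lem:classical}
Let $K\subset\reals^d$ be convex with $0<|K|<\infty$.
\begin{itemize}
\item[(i)] {\rm(John)} $K$ contains a simplex of volume at least $c_d|K|$ and lies in an ellipsoid of volume at most $d^d|K|$.
\item[(ii)] {\rm(B\'ar\'any and Larman \cite{BL88})} $|K\setminus K[v]|\lesssim v^\kappa|K|^{1-\kappa}$ for all $v>0$.
\item[(iii)] {\rm(Dudley \cite{Dud74}, applied in John's position)} For $0<w\le1$, $K$ contains a polytope with $O(w^{-(d-1)/2})$ facets and volume at least $(1-w)|K|$.
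\end{itemize}
\end{lemma}

By (ii), we can fix $C_1$ such that $|K|\ge C_1v$ implies $|K[2^dv]|\ge|K|/2$.

Write $\mu_f(S)=\int_Sf$, and let $\mu_n$ be the empirical measure. For a class of sets of bounded VC dimension, the relative deviation inequality \cite[Theorem 5.1]{BBL05} gives, with probability at least $1-1/n$,
\begin{equation}\label{eq:vc}
\sup_S\big|\sqrt{\mu_n(S)}-\sqrt{\mu_f(S)}\big|\le\lambda\equiv C\sqrt{(\log n)/n}\,.
\end{equation}
We apply this to simplices. Let $\widehat f$ be the first member of a fixed countable $L_1$-dense subset of $\cU$ that satisfies \eqref{eq:vc} with $2\lambda$ in place of $\lambda$. Put
\[
\cG=\big\{f'\in\cU:\ \big|\sqrt{\mu_{f'}(S)}-\sqrt{\mu_{\widehat f}(S)}\big|\le3\lambda\text{ for all simplices }S\big\}\,.
\]
On the event \eqref{eq:vc}, $\widehat f$ exists and $f\in\cG$. Everything built from $\cG$ depends only on the countably-valued $\widehat f$, so no questions of measurability arise. Define
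\[
K_s(f')=\{\sqrt{f'}\ge s\}\,,\qquad P_s=\bigcap_{f'\in\cG}K_s(f')\,,\qquad W_s={\rm conv}\bigcup_{f'\in\cG}K_s(f')\,.
\]
Then $P_s\subset K_s(f)\subset W_s$. The outer set can be far too large at some levels, because a small bump may hide anywhere on a plateau. We discard these levels. Let $B$ be a large constant, and let $\cD$ be the set of powers of two in $[n^{-B},n^B]$. For $\delta\in\cD$ put
\[
v_\delta=\frac{73\lambda^2}{c_d\delta^2}\,,\qquad s_\delta=\sup\{s\ge0:|P_s|\ge C_1v_\delta\}\,.
\]
Call $s\in(0,n^B]$ {\em good} if it lies in none of the intervals $(s_\delta+\delta,s_\delta+8\delta]$. With $\sup\emptyset=0$, the band is
\[
f_+(x)=\sup\{s^2:s\text{ is good and }x\in W_s\}\,,\qquad f_-=\min\Big\{f_+,\inf_{f'\in\cG}f'\Big\}\,.
\]
Both functions are unimodal.

\begin{thm}\label{thm:band}
Fix $A>0$ and take $B$ large enough. For $f\in\cU$, on the event \eqref{eq:vc} we have $f_-\le f$ and
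\begin{equation}\label{eq:hell}
\int\big(\sqrt f-\sqrt{f_+}\big)_+^2\lesssim\frac{\log^3n}{n}\,.
\end{equation}
Moreover, for all $\tau\ge n^{-A}$ and $1/n\le\rho\le1$, we have $|\{f_+>\tau\}|\lesssim V(\tau)$ and
\begin{equation}\label{eq:width}
\big|\{f_+>\tau,\ f_-<(1-\rho)\tau\}\big|\lesssim V(\tau)\Big(\frac{\log^3n}{n\tau V(\tau)\rho^2}\Big)^{\kappa}\,.
\end{equation}
\end{thm}

The upper function is the difficult one, since a level set can have sharp tips that contain no samples. We show that lowering the level slightly moves the inner set halfway towards every possible tip. The Brunn--Minkowski inequality turns this into a contraction of the missing volume. The proof is in Section~\ref{sec:proof_band}.

\subsection{Band based Estimator of $J_\alpha$}\label{sec:resub}

Let $f_0=\min\{f,f_+\}$. This function is unimodal and lies inside the band. Take a Poisson number of fresh observations with mean $n'=n/\log^4n$. By \eqref{eq:hell}, they are within $o(1)$ in total variation of a Poisson process of intensity $n'f_0$.

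We treat each scale separately. Let $\tau$ be a power of two with $\nu\equiv n'\tau V(\tau)\ge2^{12}$. Rescale space so that volumes are divided by $V(\tau)$, and put
\[
F=f_0/\tau\,,\qquad F_\pm=f_\pm/\tau\,,\qquad\Omega=\{1<F_+\le2\}\,.
\]
The process now has intensity $\nu F$. The contribution of $\Omega$ to $J_\alpha(f_0)$ is $\tau^\alpha V(\tau)\int_\Omega\phi(F)$. For $\alpha=1$ there is an extra linear term $-\tau V(\tau)\log\tau\int_\Omega F$, which we estimate by counting points.

Call $I=[s-\delta,s]\subset[1/2,2]$ {\em admissible} if $\delta\in[\nu^{-1/4},1/4]$ is a power of two and $s\in\delta\mathbb Z$. Assign $x\in\Omega$ to the longest admissible interval contained in $(F_-(x),F_+(x))$, taking the highest one in case of a tie. Let $A_I$ be the set of points assigned to $I$, and let $A_0$ be the rest of $\Omega$. Put $p=s$ on $A_I$ and $p=F_+$ on $A_0$. We estimate $\int_\Omega\phi(F)$ by the corrected resubstitution estimator
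\begin{equation}\label{eq:resub}
\int_\Omega\big(\phi(p)-p\,\phi'(p)\big)+\frac1\nu\sum_{X_i\in\Omega}\phi'(p(X_i))\,.
\end{equation}

\section{Directional Kernels for Polynomial Functionals}\label{sec:kernel}

For an integer $\alpha\ge2$, the bias of \eqref{eq:resub} is a finite combination of the integrals $\int(F-p)^q$ with $2\le q\le\alpha$. By the layer-cake formula, their restrictions to $A_I$ are combinations of volumes of intersections of $q$ convex sets. The next theorem represents such volumes by a kernel that does not depend on the sets.

\begin{thm}\label{thm:kernel}
Let $d,q\ge2$ be integers, let $E\subset\reals^d$ be an ellipsoid, and let $0<\eps\le1$. There is a symmetric function $\Phi$ on $E^q$ with
\[
\|\Phi\|_2^2\lesssim\eps^{1-q(d+1)/2}\,|E|^{2-q}
\]
such that, for all convex sets $K_1,\dots,K_q\subset E$ and all $\eta>0$,
\[
\Big|\int_{K_1\times\dots\times K_q}\Phi\ -\ |K_1\cap\dots\cap K_q|\Big|\le C_\eta\,\eps^{1-\eta}|E|\,.
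\]
\end{thm}

A histogram with bins of relative side $\eps$ has comparable error, but its squared norm is of order $\eps^{-d(q-1)}|E|^{2-q}$, which is larger when $q\ge3$. Our kernel averages instead over plates of thickness $\eps$ and width $\sqrt\eps$, in all orientations at once.

By an affine change of variables, take $E$ to be the centered ball of radius $R=2^{j_*}\asymp\eps^{-1/2}$, with $j_*\ge1$. Let $\psi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a unit vector $\theta$, let $\xi^\perp$ be the component of $\xi$ orthogonal to $\theta$. Let $\sigma_j$ be the uniform measure on the unit sphere with total mass $2^{j(d-1)}$, and put $c_j(|\xi|)=\int\psi(|\xi^\perp|)\,d\sigma_j(\theta)$. Define convolution operators by their Fourier multipliers:
\begin{gather*}
S_j:\ \psi(2^{-j}|\xi|)\,,\qquad T_\theta:\ \psi(|\xi^\perp|/15)\,,\\
\Delta_{j,\theta}:\ \big(\psi(2^{-j}|\xi|)-\psi(2^{1-j}|\xi|)\big)\,\psi(|\xi^\perp|)/c_j(|\xi|)\,.
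\end{gather*}
Thus $\int\Delta_{j,\theta}\,d\sigma_j=S_j-S_{j-1}$. Put
\begin{equation}\label{eq:Lambda}
\Lambda(G_1,\dots,G_q)=\int\prod_iS_0G_i+\sum_{j=1}^{j_*}\sum_{k=1}^q\int d\sigma_j(\theta)\int\Delta_{j,\theta}G_k\prod_{i\ne k}T_\theta S^{(i)}G_i\,,
\end{equation}
where $S^{(i)}=S_j$ for $i<k$ and $S^{(i)}=S_{j-1}$ for $i>k$. If the operators $T_\theta$ are deleted, the sum telescopes to $\int\prod_iS_{j_*}G_i$.

Let $\chi$ be a real Schwartz function with spectrum in the unit ball and $\int\chi^q=1$, and write $\chi_y=\chi(\cdot-y)$. We take $\Phi$ to be the symmetrized kernel of
\begin{equation}\label{eq:Phi}
(F_1,\dots,F_q)\longmapsto\int_{|y|\le2R}\Lambda(\chi_yF_1,\dots,\chi_yF_q)\,dy\,.
\end{equation}
Theorem~\ref{thm:kernel} is proved in Section~\ref{sec:proof_kernel}.

\subsection{Kernel based Estimator of $J_\alpha$}

If $\alpha\ge2$ is an integer and $d\ge4$, we cover each $A_I$ by small convex cells. In each cell we correct \eqref{eq:resub} by U-statistics with the kernels of Theorem~\ref{thm:kernel}, as specified in Section~\ref{sec:correction}. In all other cases we use \eqref{eq:resub} unchanged. Summing the contributions of all scales $\tau$ gives an estimator $\hJ_\alpha$.

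\begin{thm}\label{thm:unimodal}
For every $\eta>0$, $\ \sup_{f\in\cU}\Pr\big(|\hJ_\alpha-J_\alpha(f)|>n^{-\Gamma+\eta}\big)\to0$.
\end{thm}

The proof is in Section~\ref{sec:proof_unimodal}.

\section{Minimax Rates for the R\'enyi Entropy}\label{sec:rates}

Let $r_n$ be the infimum of those $r$ for which some estimator based on $n$ samples satisfies $\sup_{f\in\cF}\Pr(|\hH_\alpha-H_\alpha(f)|>r)\le1/4$.

\begin{thm}\label{thm:main}
For all $d\ge1$, $\alpha>0$ and $m,M,a,b$ as in the introduction,
\[
r_n=n^{-\Gamma+o(1)}\,,
\]
with $\Gamma$ given by \eqref{eq:Gamma}. The lower bound holds already for $m=0$.
\end{thm}

The hyperplanes need not be identifiable, so we do not estimate them. For an arrangement $\cA$ of hyperplanes, let $\hJ(\cA)$ be the sum over its chambers of the estimates from Theorem~\ref{thm:unimodal}. Every refinement of a correct arrangement is correct. We therefore use
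\begin{equation}\label{eq:minmax}
\min_{\cA}\ \max_{\cA'}\ \hJ(\cA\cup\cA')\,,
\end{equation}
where $\cA$ and $\cA'$ each consist of at most $m$ hyperplanes from a data-driven list.

For the lower bound, we blur the boundary of a convex body and hide small ripples in the blurred layer. We then shift and tilt the layer at random, by amounts that the samples cannot resolve. The proof is in Section~\ref{sec:proof_main}.

Table~\ref{tbl} lists the exponent when tails and poles are not the bottleneck. It equals $1/2$ exactly when $d\le3$, or when $d=4$ and $\alpha=2$.

\begin{table}[h]
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|}\hline
&$d\le3$&$d=4$&$d=5$&$d=6$&$d=10$\\\hline\hline
$\alpha=2$&$1/2$&$1/2$&$3/7$&$3/8$&$1/4$\\\hline
$\alpha=3$&$1/2$&$8/17$&$2/5$&$8/23$&$8/35$\\\hline
$\alpha=4$&$1/2$&$5/11$&$5/13$&$1/3$&$5/23$\\\hline
$\alpha\notin\{2,3,\dots\}$&$1/2$&$2/5$&$1/3$&$2/7$&$2/11$\\\hline
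\end{tabular}
\end{center}
\caption{The exponent $\min\{1/2,\gamma\}$.}\label{tbl}
\end{table}

\section{Discussion}

Minimax rates for smooth densities go back at least to \cite{BM95}. Without a positive lower bound on the density, the exponent for the Shannon entropy under two bounded derivatives is $\min\{1/2,2/(d+2)\}$ \cite{HJWW20}. For $d\ge3$ this is smaller than the exponent in Theorem~\ref{thm:main}. A gap between integer and non-integer orders is known for discrete alphabets \cite{AOST17} and for smoothness classes \cite{GL22}.

Estimation of convex density contours was studied in \cite{Har87,Pol95}, and confidence envelopes for unimodal densities on the line are due to \cite{HS95}. The closest earlier work concerns the much smaller class of log-concave densities. There, plug-in entropy estimation was proposed in \cite{CSS10}, and $n^{-2/(d+1)}$ is the squared Hellinger rate of density estimation for $d\ge3$, up to logarithms \cite{KS16,KDR19}. For an exactly uniform density on a convex body, the volume can be estimated at the faster rate $n^{-(d+3)/(2d+2)}$ \cite{BR16}. Our hard instances are nearly uniform, so the cost comes from not knowing how sharp the boundary is.

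Several ideas are borrowed. The form \eqref{eq:Lambda} combines a paraproduct decomposition with the ridgelet and curvelet geometry of \cite{CD04}, and Lemma~\ref{lem:flat} is a wedgelet approximation in the sense of \cite{Don99}. The rule \eqref{eq:minmax} is in the spirit of the pairwise comparisons of \cite{GL11}. The lower bound uses disjoint caps as in \cite{KS16} and moment matching as in \cite{LNS99}. Learning a nuisance at the scale of the sample spacing, and then using much closer pairs of samples, also underlies recent work on variance estimation \cite{AL26,DMRW26}.

Our estimator depends on the parameters of the class and is not designed for fast computation. The lower bound applies to the estimators of \cite{GOV17}, but we do not determine their own rates. We also leave open the $n^{o(1)}$ factor, and the case of overlapping mixtures of unimodal densities, which need not satisfy condition (a).

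\section{Proof of Theorem \ref{thm:band}}\label{sec:proof_band}

We first show that for $f'\in\cG$, $\delta\in\cD$ and $s>\delta$,
\begin{equation}\label{eq:inner}
K_s(f')[v_\delta]\subset P_{s-\delta}\,.
\end{equation}
Suppose that $z\in K_s(f')[v_\delta]$ but $z\notin K_{s-\delta}(f'')$ for some $f''\in\cG$. Some open half-space with $z$ on its boundary misses $K_{s-\delta}(f'')$. It contains half of the symmetric convex set $K_s(f')\cap(2z-K_s(f'))$. Hence there is a simplex $S$ with $|S|\ge c_dv_\delta/2$ on which $\sqrt{f'}\ge s$ and $\sqrt{f''}<s-\delta$. Then $\sqrt{\mu_{f'}(S)}-\sqrt{\mu_{f''}(S)}\ge\delta|S|^{1/2}>6\lambda$, contradicting the definition of $\cG$.

\subsection{Contraction of the Missing Volume}

Let $L=\lceil\log_2n\rceil$.

\begin{lemma}\label{lem:chain}
Suppose that $s\ge2\delta$ and $|P_s|\ge C_1v_\delta$. Then $|W_s|\le2^d|P_{s-\delta}|$. If also $s>L\delta$, then $|W_s\setminus P_{s-L\delta}|\lesssim v_\delta^\kappa|W_s|^{1-\kappa}$.
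\end{lemma}

\begin{proof}
Write $v=v_\delta$, and let $\delta<t\le s$. Take $f'\in\cG$, $x\in K_s(f')$ and $z\in P_t[2^dv]$. The convex set $K_t(f')$ contains $x$ and $P_t$. It therefore contains $\frac12x+\frac12(P_t\cap(2z-P_t))$, which is symmetric about $(x+z)/2$ and has volume at least $v$. By \eqref{eq:inner}, $(x+z)/2\in P_{t-\delta}$. Since $P_{t-\delta}$ is convex,
\begin{equation}\label{eq:half}
\tfrac12W_s+\tfrac12P_t[2^dv]\subset P_{t-\delta}\,.
\end{equation}

Put $Q_j=W_s\cap P_{s-j\delta}$ and $\omega=|W_s|$. Each $Q_j$ contains $P_s$, and \eqref{eq:half} gives
\[
\tfrac12W_s+\tfrac12Q_j[2^dv]\subset Q_{j+1}
\]
whenever $s>(j+1)\delta$. Since $Q_0[2^dv]$ is nonempty, $|Q_1|\ge2^{-d}\omega$. This proves the first claim.

For $j\ge1$ we have $|Q_j[2^dv]|\ge|Q_j|/2\ge2^{-d-1}\omega$. By Lemma~\ref{lem:classical}(ii), the $d$-th roots of $|Q_j|$ and $|Q_j[2^dv]|$ therefore differ by $O((v/\omega)^\kappa\omega^{1/d})$. With $e_j=1-(|Q_j|/\omega)^{1/d}$, the Brunn--Minkowski inequality yields
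\[
e_{j+1}\le\tfrac12e_j+C(v/\omega)^\kappa\,,\qquad1\le j<L\,.
\]
Markov's inequality gives $\omega\le2^d(s-\delta)^{-2}\le2^d\delta^{-2}$, so $(v/\omega)^\kappa\ge1/n\ge2^{-L}$. Hence $e_L\lesssim(v/\omega)^\kappa$. Finally, $|W_s\setminus Q_L|\le d\,\omega e_L$.
\end{proof}

\subsection{Proof of the Coverage}

If $s>s_\delta+\delta$, then \eqref{eq:inner} gives $|K_s(f)[v_\delta]|<C_1v_\delta$, and so $|K_s(f)|\le2C_1v_\delta$. If $\sqrt{f_+(x)}<s\le\sqrt{f(x)}$, then $x\in K_s(f)\subset W_s$, so $s$ is not good. By Minkowski's inequality,
\begin{align*}
\big\|(\sqrt f-\sqrt{f_+})_+\big\|_2&\le\int_{s\text{ not good}}|K_s(f)|^{1/2}ds\\
&\lesssim\sum_{\delta\in\cD}\delta\,v_\delta^{1/2}+\int_{n^B}^\infty s^{-b}ds\ \lesssim\ \lambda\log n
\end{align*}
for large $B$. This is \eqref{eq:hell}. The inequality $f_-\le f$ holds because $f\in\cG$.

\subsection{Proof of the Width}

We claim that for $\delta\in\cD$ and every good $s\ge2(L+2)\delta$,
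\begin{equation}\label{eq:good}
|W_s|\lesssim V(s^2)\,,\qquad|W_s\setminus P_{s-(L+2)\delta}|\lesssim v_\delta^\kappa V(s^2)^{1-\kappa}\,.
\end{equation}
If $s\le s_\delta+\delta$, then Lemma~\ref{lem:chain} applies at level $s-2\delta$. It gives \eqref{eq:good}, because $W_s\subset W_{s-2\delta}$ and $|P_{s-3\delta}|\le V(s^2/4)\lesssim V(s^2)$.

Otherwise $s>s_\delta+8\delta$. Let $\delta'\ge\delta$ be the largest element of $\cD$ with $s>s_{\delta'}+8\delta'$. Then $2\delta'\in\cD$, and since $s$ is good, $s\le s_{2\delta'}+2\delta'$. The first part of Lemma~\ref{lem:chain}, at level $s-4\delta'$ with step $2\delta'$, gives $|W_s|\le2^d|P_{s-6\delta'}|$. Since $s-6\delta'>\max\{s_{\delta'},s/4\}$, we obtain $|W_s|\lesssim\min\{v_\delta,V(s^2)\}$. This also implies \eqref{eq:good}.

Now take $\tau$ and $\rho$ as in the theorem. We may assume $\sqrt\tau<n^B$, since otherwise $\{f_+>\tau\}$ is empty. Let $\delta$ be the largest power of two with $(L+2)\delta\le\rho\sqrt\tau/2$. It lies in $\cD$ when $B$ is large, and $v_\delta\asymp\log^3n/(n\tau\rho^2)$. The set $\{f_+>\tau\}$ is the nested union of the $W_s$ over good $s>\sqrt\tau$. A point of this set with $f_-<(1-\rho)\tau$ lies outside $P_{(1-\rho/2)\sqrt\tau}$, and hence outside $P_{s-(L+2)\delta}$ for each such $s$. Both remaining claims now follow from \eqref{eq:good}. \qed

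\section{Proof of Theorem \ref{thm:kernel}}\label{sec:proof_kernel}

With $E$ the ball of radius $R$, we must show that $\|\Phi\|_2^2\lesssim R^{2d+q-2}$ and that the error is $O(R^{d-2+\eta})$ for every $\eta>0$. Symmetrization preserves both bounds.

Let $\sn(\theta,\theta')$ be the sine of the angle between the lines spanned by $\theta$ and $\theta'$. This is a metric on lines, and a ball of radius $O(2^{-j})$ has $\sigma_j$-measure $O(1)$. On $[2^{j-1},2^{j+1}]$ we have $c_j\asymp1$, and differentiating under the integral gives $|c_j^{(l)}|\le C_l2^{-jl}$. Integration by parts then bounds the convolution kernels of $\Delta_{j,\theta}$ and $T_\theta S^{(i)}$ by
\[
C_l\,2^j(1+2^j|x\cdot\theta|+|x|)^{-l}\qquad\text{for every }l\,.
\]
Thus these kernels, and that of $S^{(i)}$, have bounded $L_1$ norm. For $D\ge1$ and every $l$, they have $L_1$ mass $O(D^{-l})$ outside the plate
\begin{equation}\label{eq:plate}
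\{x:\ 2^j|x\cdot\theta|+|x|\le D\}\,.
\end{equation}

\subsection{Proof of the Norm Bound}

The form $\Lambda$ is translation invariant, with a bounded multiplier on $\{\xi_1+\dots+\xi_q=0\}$. On the support of the $(j,k)$ term, all $|\xi_i|\le2^{j+1}$, and all $\xi_i$ are within $O(1)$ of the line through $\xi_k$. So the support of the multiplier has measure
\[
\lesssim\sum_{j=0}^{j_*}2^{jd}\,2^{j(q-2)}\lesssim R^{d+q-2}\,.
\]
By Plancherel's theorem, the kernel of $\Lambda$ has squared norm $O(R^d\cdot R^{d+q-2})$ on $E^q$. The kernel of \eqref{eq:Phi} is this kernel times the bounded function $\int_{|y|\le2R}\prod_i\chi(x_i-y)\,dy$.

\subsection{Reduction to Half-spaces}

Put $D=R^{\eta'}$ with $\eta'>0$ small. Call a quantity {\em negligible} if it is $O(R^{-l})$ for every $l$. For $K_i\subset E$, the volume $|\bigcap_iK_i|$ differs negligibly from $\int_{|y|\le2R}\int\prod_i\chi_y\one_{K_i}$. It therefore suffices to bound
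\begin{equation}\label{eq:err}
\int_{|y|\le2R}\Big(\Lambda(G_1,\dots,G_q)-\int\prod_iG_i\Big)dy\,,\qquad G_i=\chi_y\one_{K_i}\,.
\end{equation}
This expression is multilinear in the indicators, and it makes sense for unbounded sets.

For a convex set $K$ and a unit vector $e$, inspection of each line parallel to $e$ shows that
\[
\one_K=\one_{K+\reals_+e}+\one_{K-\reals_+e}-\one_{K+\reals e}\,.
\]
Apply this to each coordinate vector in turn. Then $\one_K$ becomes a signed sum of $3^d$ indicators of convex sets, each invariant under adding an orthant. Up to a null set, such a set is empty, all of $\reals^d$, or the epigraph in suitable orthonormal coordinates of a convex $\sqrt d$-Lipschitz function. Call these sets {\em epigraphs}. We may assume that every $K_i$ in \eqref{eq:err} is an epigraph.

We count $\emptyset$ and $\reals^d$ as {\em trivial} half-spaces. Let $\Sigma$ be the set of sums of at most $3^d$ terms $\pm\one_\sH$, with $\sH$ a half-space. Let $B_y$ be the ball of radius $C_2D$ about $y$, for a large constant $C_2$.

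\begin{lemma}\label{lem:flat}
For an epigraph $K$ there are half-spaces $\sH(y)$, $|y|\le2R$, which are trivial outside a set of volume $O(DR^{d-1})$ and satisfy
\[
\int_{|y|\le2R}|(K\triangle\sH(y))\cap B_y|\,dy\lesssim D^{d+2}R^{d-2}\,.
\]
For any convex $K$, the same bound holds for the integral of the $L_1(B_y)$ distance from $\one_K$ to $\Sigma$.
\end{lemma}

\begin{proof}
Let $K=\{(u,z):z\ge h(u)\}$ and $y=(u,z)$. If $|z-h(u)|>CD$, a trivial half-space agrees with $K$ on $B_y$. Otherwise take a supporting half-space at $(u,h(u))$. Its linear part integrates to zero over a centered ball, so the error is at most
\[
\frac12\int_{|t|\le C_2D}\big(h(u+t)+h(u-t)-2h(u)\big)\,dt\,.
\]
The integrand is nonnegative, and its integral in $u$ along any line parallel to $t$ is at most $2\sqrt d\,|t|^2$. Its integral over $|u|\le2R$ is therefore $O(|t|^2R^{d-2})$. Integrating over $t$ and $z$ gives the first claim. The second follows from the decomposition into epigraphs.
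\end{proof}

Fix $y$. Let $\sH_i$ be the half-space chosen for $K_i$, with unit normal $\theta_i$ (arbitrary if $\sH_i$ is trivial). Put
\[
\beta(y)=\sum_i|(K_i\triangle\sH_i)\cap B_y|+\sum_{i,k}{\rm dist}_{L_1(B_y)}(\one_{K_i\cap K_k},\Sigma)\,.
\]
By Lemma~\ref{lem:flat}, $\int\beta(y)\,dy\lesssim D^{d+2}R^{d-2}$.

Let $G_i^0=\chi_y\one_{\sH_i}$ and $e_i=G_i-G_i^0$. These functions are bounded, and $\|e_i\|_2^2\lesssim\|e_i\|_1\lesssim\beta(y)$ up to a negligible term. The spectrum of $G_i^0$ lies within distance one of the line $\reals\theta_i$. Hence
\begin{align}
\Delta_{j,\theta}G_i^0&=0&&\text{if }\sn(\theta,\theta_i)>6\cdot2^{-j}\,,\label{eq:far}\\
T_\theta S^{(i)}G_i^0&=S^{(i)}G_i^0&&\text{if }\sn(\theta,\theta_i)\le7\cdot2^{-j}\,.\label{eq:near}
\end{align}
We claim that
\begin{equation}\label{eq:stable}
|\Lambda(G_1,\dots,G_q)-\Lambda(G_1^0,\dots,G_q^0)|\lesssim j_*\sum_i\|e_i\|_1\,.
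\end{equation}
The first term of \eqref{eq:Lambda} changes by $O(\sum_i\|e_i\|_1)$. Fix $(j,k)$ and an integer $c$ with $2^c\ge4q$. Call $\theta$ {\em near} if $\sn(\theta,\theta_i)\le31\cdot2^{c-j}$ for some $i$. The near directions have $\sigma_j$-measure $O(1)$, and all our operators are bounded on $L_1$ and $L_\infty$. These directions therefore contribute $O(\sum_i\|e_i\|_1)$.

For any other $\theta$, the term for $G^0$ vanishes by \eqref{eq:far}, and $\Delta_{j,\theta}G_k=\Delta_{j,\theta}e_k$. The product $\prod_{i\ne k}T_\theta S_{j-c}G_i$ has spectrum in $\{|\xi|\le2^{j-1}\}$, so it is orthogonal to $\Delta_{j,\theta}e_k$. Subtracting this product shows that the term for $G$ is at most
\[
C\,\|\Delta_{j,\theta}e_k\|_2\sum_{i\ne k}\big\|T_\theta(S^{(i)}-S_{j-c})G_i\big\|_2\,.
\]
The last multiplier is supported in $\{|\xi|\ge2^{j-c},\ |\xi^\perp|\le30\}$. This set misses the spectrum of $G_i^0$, so $G_i$ may be replaced by $e_i$. For each fixed $\xi$, both multipliers in the display vanish outside a set of directions of $\sigma_j$-measure $O(1)$. By Cauchy--Schwarz and Plancherel, the integral over $\theta$ is $O(\sum_i\|e_i\|_2^2)$. Summing over $(j,k)$ proves \eqref{eq:stable}.

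\subsection{The Error on Half-spaces}

By the telescoping identity and \eqref{eq:far}, the difference between $\Lambda(G_1^0,\dots,G_q^0)$ and $\int\prod_iS_{j_*}G_i^0$ is at most a constant times
\begin{equation}\label{eq:pairs}
\sum_{j}\sum_{i\ne k}\ \sup_{\sn(\theta,\theta_k)\le6\cdot2^{-j}}\int|\Delta_{j,\theta}G_k^0|\ |(1-T_\theta)S^{(i)}G_i^0|\,.
\end{equation}
Both operators annihilate $\chi_y$, so only pairs of nontrivial half-spaces contribute. Fix such a pair and put $\vartheta=\sn(\theta_i,\theta_k)$. By \eqref{eq:near}, only the terms with $2^{-j}<\vartheta$ remain.

For these terms, the plate \eqref{eq:plate} has extent $O(D2^{-j})$ along $\theta_k$ and $O(D\vartheta)$ along $\theta_i$. If the plate centered at $x$ does not meet $\partial\sH_k$, then $G_k^0$ equals $0$ or $\chi_y$ on it, and the first factor in \eqref{eq:pairs} is negligible at $x$. The same reasoning applies to the second factor. Both factors have bounded $L_1$ and $L_\infty$ norms. Up to a negligible term, the integral is thus at most a constant times the volume of
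\[
\{x:\ |x-y|\le2D,\ \ {\rm dist}(x,\partial\sH_k)\le CD2^{-j},\ \ {\rm dist}(x,\partial\sH_i)\le CD\vartheta\}\,.
\]
The sum of these volumes over $j$ is $O(D^d\vartheta)$.

Suppose that one of these sets is nonempty. We show that $\vartheta\lesssim\beta(y)$. Solving a $2\times2$ linear system with determinant $\pm\vartheta$ gives a point $x_0\in\partial\sH_i\cap\partial\sH_k$ within $O(D)$ of $y$. Consider the parallelepiped on which $|\theta_i\cdot(x-x_0)|\le\vartheta$, $|\theta_k\cdot(x-x_0)|\le\vartheta$, and the $d-2$ coordinates of $x-x_0$ orthogonal to both normals lie in $[-1,1]$. It has volume $2^d\vartheta$ and bounded diameter, so it lies in $B_y$ when $C_2$ is large. An affine map takes it to $[-1,1]^d$ and takes $\sH_i\cap\sH_k$ to the quadrant $\{x_1,x_2\ge0\}$.

The set $\Sigma$ is affine invariant and compact in $L_1([-1,1]^d)$. It does not contain the indicator of the quadrant, because the jump of a member of $\Sigma$ across $\{x_1=0\}$ is constant almost everywhere on that hyperplane. Hence
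\[
\vartheta\lesssim{\rm dist}_{L_1(B_y)}(\one_{\sH_i\cap\sH_k},\Sigma)\le\beta(y)\,.
\]
It follows that \eqref{eq:pairs} is $O(D^d\beta(y))$ plus a negligible term.

Finally, $G_i^0$ has bounded total variation, so $\|(1-S_{j_*})G_i^0\|_1\lesssim1/R$. This norm is zero if $\sH_i$ is trivial. Also $|\int\prod_iG_i^0-\int\prod_iG_i|\lesssim\sum_i\|e_i\|_1$. Combining these bounds with \eqref{eq:stable} and integrating over $y$, we find that \eqref{eq:err} is $O(j_*D^{2d+2}R^{d-2})$. Since $\eta'$ is arbitrary, the theorem follows. \qed

\section{Proof of Theorem \ref{thm:unimodal}}\label{sec:proof_unimodal}

With probability tending to one, the two stages use at most $2n$ observations, which does not affect the exponent. We condition on the first sample and assume \eqref{eq:vc}. The squared Hellinger distance between Poisson processes of intensities $n'f$ and $n'f_0$ is at most $n'\|\sqrt f-\sqrt{f_0}\|_2^2=o(1)$. We may therefore assume that the intensity is $n'f_0$.

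\subsection{Error of Resubstitution at One Scale}

Fix $\tau$ and use the notation of Section~\ref{sec:resub}. There are $O(\log n)$ such scales, all with $|\log\tau|\lesssim\log n$ and $\nu\lesssim n$. For a suitable $A$, Theorem~\ref{thm:band} gives
\begin{equation}\label{eq:norm}
|\{F_+>1/2\}|\lesssim1\,,\qquad|\{F_+>s,\ F_-<s-\delta\}|\lessapprox(\nu\delta^2)^{-\kappa}
\end{equation}
for each admissible $I=[s-\delta,s]$. The second set contains $A_I$.

On $A_I$ we have $|F-s|\le8\delta$. This is immediate if $\delta=1/4$. Otherwise $(F_-,F_+)$ contains neither $[1/2,3/4]$ nor an admissible interval of length $2\delta$, so $F_-\ge1/2$ and $F_+-F_-\le4\delta$. In the same way, $|F-p|\le4\nu^{-1/4}$ on $A_0$.

Since $p\in[1/2,2]$ and $F\in[0,2]$ on $\Omega$, we have $|\phi(F)-\phi(p)-\phi'(p)(F-p)|\lesssim(F-p)^2$. There are $O(1/\delta)$ admissible intervals of length $\delta$, and $\nu\delta^2\ge1$. With $\kappa'=\min\{\kappa,1/2\}$, the bias of \eqref{eq:resub} is therefore
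\[
\lessapprox\nu^{-1/2}+\sum_\delta\delta\,(\nu\delta^2)^{-\kappa'}\lessapprox\nu^{-\kappa'}\,.
\]
The variance is $O(1/\nu)$, and the same holds for the count that estimates $\int_\Omega F$. So the root mean squared error at this scale is
\begin{equation}\label{eq:scale}
\lessapprox\nu^{-\min\{1/2,\gamma\}}\,,
\end{equation}
except possibly when $\alpha\ge2$ is an integer and $d\ge4$.

\subsection{Correction at Integer Orders}\label{sec:correction}

We now obtain \eqref{eq:scale} in the remaining case. The set $A_0$ contributes bias $O(\nu^{-1/2})$. On $A_I$, the term missed by \eqref{eq:resub} is
\begin{equation}\label{eq:missed}
\sum_{q=2}^\alpha\binom\alpha qs^{\alpha-q}\int_{A_I}(F-s)^q\,.
\end{equation}

{\bf Cells.} Put $v=1/(\nu\delta^2)$, $U=\{F_+>s\}$ and $P=U\cap\{F_-\ge s-\delta\}$. Both sets are convex, and $A_I\subset U\setminus P$. Lemma~\ref{lem:classical}(iii) with $w=v^\kappa$, together with \eqref{eq:norm}, gives a polytope $\Pi\subset P$ with $O(v^{\kappa-1})$ facets and $|U\setminus\Pi|\lessapprox v^\kappa$. If $|P|=0$, take $\Pi=\emptyset$.

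Cutting $U$ by the facet hyperplanes one at a time splits $U\setminus\Pi$ into $O(v^{\kappa-1})$ convex sets. Slicing these by parallel hyperplanes gives $\lessapprox v^{\kappa-1}$ convex cells, each of volume at most $v$. Put $N=\nu^{1-\kappa}$. Since $\kappa<1/2$, the number of cells over all $I$ is
\[
\lessapprox\sum_\delta\delta^{-1}(\nu\delta^2)^{1-\kappa}\lesssim N\,.
\]
Enclose each cell $S$ of positive volume in an ellipsoid $E$ of volume exactly $d^dv$. Let $\Phi$ be the kernel of Theorem~\ref{thm:kernel} for $E$ and $q$, with
\[
\eps=N^{-2/(2+\alpha(d+1))}\,.
\]
Put $Z=A_I\cap S$ and $G=(F-s)\one_Z$. We estimate $\int G^q$ by
\begin{equation}\label{eq:U}
\sum_{j=0}^q\binom qj\frac{(-s)^{q-j}}{\nu^j}\sum_{\substack{X_{i_1},\dots,X_{i_j}\in Z\\\text{distinct}}}\ \int_{Z^{q-j}}\Phi(X_{i_1},\dots,X_{i_j},y)\,dy\,,
\end{equation}
whose mean is $\int\Phi\,G^{\otimes q}$. We substitute these estimates in \eqref{eq:missed} and add the result to \eqref{eq:resub}.

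{\bf Bias.} Membership in $A_I$ is decided by comparing $F_-$ and $F_+$ with $1$, $2$ and the numbers $s+j\delta$, $|j|\le6$. Thus $A_I$ is a Boolean combination of boundedly many convex sets, and $\one_{A_I}$ is a signed sum of boundedly many indicators of convex sets. On $A_I$,
\[
F-s=-8\delta+\int_{s-8\delta}^{s+8\delta}\one\{F\ge t\}\,dt\,.
\]
Hence $G$ is a signed mixture of indicators of convex subsets of $E$, with total weight $O(\delta)$. By multilinearity and Theorem~\ref{thm:kernel}, the bias of \eqref{eq:U} is $\lessapprox\delta^q\eps v\le\eps/\nu$. The total bias over all cells is $\lessapprox\eps N/\nu$.

{\bf Variance.} Let $\Phi_j$ be obtained by integrating $\Phi$ against $G$ in $q-j$ of its variables. By the Fock space variance formula \cite[Chapter 18]{LP17}, the variance of \eqref{eq:U} is
\[
\sum_{j=1}^qj!\binom qj^2\nu^{-j}\int_{Z^j}\Phi_j^2\,F^{\otimes j}\ \lesssim\ \|\Phi\|_2^2\sum_{j=1}^q\nu^{-j}\|G\|_2^{2(q-j)}\,.
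\]
Here $\|G\|_2^2\lesssim\delta^2v=1/\nu$ and $\nu v\ge1$. So the variance is at most a constant times
\[
\eps^{1-q(d+1)/2}\,v^{2-q}\,\nu^{-q}\le\eps^{1-\alpha(d+1)/2}\,\nu^{-2}=N\eps^2\nu^{-2}\,.
\]
The sets $Z$ are disjoint, so different cells are independent. The total variance is therefore $\lessapprox(\eps N/\nu)^2$. Since $\eps N/\nu=\nu^{-\gamma}$, we obtain \eqref{eq:scale}.

\subsection{Summation over Scales}

Write $\nu_\tau=n'\tau V(\tau)$ for every power of two $\tau$. We claim that the root mean squared error of $\hJ_\alpha$ is
\begin{equation}\label{eq:sum}
\lessapprox\sum_\tau(1+|\log\tau|)\,\tau^\alpha V(\tau)\min\big\{1,\nu_\tau^{-\min\{1/2,\gamma\}}\big\}\,.
\end{equation}
For the scales that we use, this is \eqref{eq:scale}. The omitted scales have $\nu_\tau<2^{12}$. For large omitted $\tau$, use $f_0\le f_+$ and $|\{f_+>\tau\}|\lesssim V(\tau)$. On the rest of the omitted region, $f_0$ is at most the smallest scale used. Split this region by the dyadic value of $f_0$, and use $|\{f_0\ge\tau\}|\le V(\tau)$.

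It remains to compare $J_\alpha(f_0)$ with $J_\alpha(f)$. On $\{\tau<f\le2\tau\}$,
\begin{equation}\label{eq:change}
|\phi(f)-\phi(f_0)|\lesssim(1+|\log\tau|)\,\tau^{\alpha-1/2}\big(\sqrt f-\sqrt{f_0}\big)\,.
\end{equation}
By \eqref{eq:hell} and Cauchy--Schwarz, the last factor has integral
\[
\lessapprox\min\big\{\sqrt\tau\,V(\tau),\ \sqrt{V(\tau)/n}\big\}
\]
over this set. This is also covered by \eqref{eq:sum}.

Finally, $\tau^\alpha V(\tau)\nu_\tau^{-\Gamma}\lesssim(n')^{-\Gamma}$ for all $\tau$. Indeed, the exponent of $\tau$ is $(\alpha-a)-\Gamma(1-a)\ge0$ for $\tau\le1$, and $\Gamma(b-1)-(b-\alpha)\le0$ for $\tau\ge1$. This bounds the $O(\log n)$ terms of \eqref{eq:sum} with $\nu_\tau\ge1$. The other terms decay geometrically from the two ends of that range. Hence \eqref{eq:sum} is $\lessapprox n^{-\Gamma}$, and Chebyshev's inequality completes the proof. \qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof_main}

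\subsection{Proof of the Upper Bound}

Split the sample into three equal parts.

{\bf Scale.} Let $\widehat v$ be the least volume of an ellipsoid that contains at least a fraction $2^{-m-2}$ of the first part. Rescale the data so that $\widehat v=1$. This shifts every R\'enyi entropy by the same known amount. For the analysis we may assume that $H_b(f)=0$ before rescaling.

H\"older's inequality gives $\mu_f(E)\le|E|^{1-1/b}$ for every ellipsoid $E$. On the other hand, $\mu_f\{f<\tau\}\le e^M\tau^{1-a}\le1/2$ for a constant $\tau$. So one of the at most $2^m$ convex pieces of $\{f\ge\tau\}$ has mass at least $2^{-m-1}$, and it lies in an ellipsoid of volume at most $d^d/\tau$. By \eqref{eq:vc} for ellipsoids, $\widehat v\asymp1$ with probability tending to one.

After rescaling, $H_a$ and $H_b$ are thus bounded, and so is $H_\alpha$, which lies between them. By Markov's inequality, $|\{f\ge\tau\}|\le V(\tau)$ for a constant $C_V$. Also $J_\alpha\asymp1$ when $\alpha\ne1$. It therefore suffices to estimate $J_\alpha$.

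{\bf Hyperplanes.} For each of the $n^{O(1)}$ subsets that a half-space can cut from the second part, list one such half-space. Each true half-space has a listed one with the same trace on this part. By \eqref{eq:vc} for symmetric differences of half-spaces, the two differ by mass $O((\log n)/n)$.

Let $\cA^*$ be the resulting listed arrangement. Let $\widetilde f$ equal zero on these $m$ symmetric differences and $f$ elsewhere. On a chamber of $\cA^*$, the function $\widetilde f$ is the restriction of $f$ to a convex subset of one true chamber. So $\widetilde f$ is unimodal on every chamber of every refinement of $\cA^*$. The argument at \eqref{eq:change} gives $|J_\alpha(f)-J_\alpha(\widetilde f)|\lessapprox n^{-\Gamma}$.

{\bf Selection.} Use only $n/\log^2n$ points of the third part. With probability tending to one, none lies in the symmetric differences, so we may treat them as a sample from $\widetilde f$. Divide them into $\lceil C\log n\rceil$ batches. For each chamber formed by at most $2m$ listed hyperplanes, apply Theorem~\ref{thm:unimodal} to each batch, treating points outside the chamber as missing. Take the median over batches. An estimate that is undefined is set to zero.

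Fix $\eta>0$. For large $C$, Hoeffding's inequality and a union bound show that, with probability tending to one, $\hJ(\cA^*\cup\cA)$ is within $n^{-\Gamma+\eta}$ of $J_\alpha(\widetilde f)$ for every listed $\cA$. The estimate \eqref{eq:minmax} lies between $\min_{\cA}\hJ(\cA\cup\cA^*)$ and $\max_{\cA'}\hJ(\cA^*\cup\cA')$. Hence $r_n\le n^{-\Gamma+o(1)}$.

\subsection{Lower Bounds from Noise, Tails and Poles}

Consider the density equal to $1+t$ and $1-t$ on the two halves of the unit cube. It belongs to $\cF$ for small $t$, and $dH_\alpha/dt\ne0$ for $t>0$. Comparing a fixed small $t$ with $t+cn^{-1/2}$ gives $r_n\gtrsim n^{-1/2}$.

The last two terms in $\Gamma$ equal one when $\alpha=1$, so let $\alpha\ne1$. Put $t=1/(10n)$. Compare the uniform density on $[0,1]^d$ with the density $f_1$ that equals $1-t$ on that cube and $\tau$ on $(1,1+t/\tau]\times[0,1]^{d-1}$. Both are unimodal, and the laws of $n$ samples are within $1/10$ in total variation. We have $\int f_1^\beta=(1-t)^\beta+t\tau^{\beta-1}$ for every order $\beta$.

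For $e\in\{a,b\}$, choose $\tau$ so that $t\tau^{e-1}$ is a small constant. Then $f_1\in\cF$ and $t\tau^{\alpha-1}\asymp n^{-(e-\alpha)/(e-1)}$. This gives $r_n\gtrsim n^{-(e-\alpha)/(e-1)}$ whenever the exponent is less than $1/2$.

\subsection{Lower Bound from Boundaries}

We may assume $d\ge2$. Let $q\ge2$ be an integer such that $\phi^{(q)}$ has no zero on $(0,\infty)$. We prove that
\begin{equation}\label{eq:lower}
r_n\gtrsim n^{-2(q+1)/(q(d+1)+2)}\,.
\end{equation}
For an integer $\alpha\ge2$ we take $q=\alpha$. For every other $\alpha$, all $q\ge2$ are allowed, and the exponent tends to $2/(d+1)$ as $q\to\infty$. So \eqref{eq:lower} completes the proof of the theorem.

{\bf Ripples.} Choose a smooth $g$ with compact support in $(1/3,2/3)$ such that
\[
\int s^jg(s)\,ds=0\quad(0\le j<d)\,,\qquad\int\phi^{(q)}(s)\,g(s)^q\,ds\ne0\,.
\]
Such a $g$ exists. Otherwise the last integral vanishes on the whole linear space defined by the moment conditions. Differentiating in $g$ shows that $\phi^{(q)}g^{q-1}$ is orthogonal to that space, and hence is a polynomial on $(1/3,2/3)$. Compact support then forces $g=0$, although the space is nontrivial.

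Let $\zeta\ge0$ be a nonzero smooth bump in the unit ball of $\reals^{d-1}$, and let $t_0>0$ be a small constant. For $i=0,1$, let $\pi_i$ put mass $2^{1-q}\binom qj$ at $jt_0/q$, for those $0\le j\le q$ with $j\equiv i\pmod2$. The first $q-1$ moments of $\pi_0$ and $\pi_1$ agree. The function
\[
\Theta(t)=\int\!\!\int_0^1\big(\phi(s+t\zeta(y)g(s))-\phi(s)\big)\,ds\,dy
\]
has $\Theta^{(q)}(0)\ne0$. Its $q$-th finite difference with a small step is therefore nonzero, so $\int\Theta\,d\pi_0\ne\int\Theta\,d\pi_1$.

{\bf One cap.} Write $x=(u,z)\in\reals^{d-1}\times\reals$, and let $\eps>0$ be small. Place $\asymp\eps^{-(d-1)/2}$ disjoint balls of radius $\sqrt\eps$, with centers $u_Q$, in $\{|u|\le1\}$. For $t_Q\in[0,t_0]$, $h\in\reals$ and $\theta\in\reals^{d-1}$ with $|h|,|\theta|\le1/10$, define
\begin{gather*}
s=\frac{z-|u|^2/2-2-h-\theta\cdot u}{\eps}\,,\qquad\Xi(u)=\sum_Qt_Q\,\zeta\Big(\frac{u-u_Q}{\sqrt\eps}\Big)\,,\\
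F=\Psi(s)+\Xi(u)g(s)\,,\qquad\Psi(s)=\min\{1,s_+\}\,.
\end{gather*}
Then $0\le F\le1$. On $\{z\ge|u|^2\}$, we have $F=1$ outside the cap $Z=\{|u|^2\le z\le8\}$. The support of $\Xi g$ lies inside $Z$.

The function $F$ is log-concave. Indeed, $s$ is concave, so $\Psi(s)$ is log-concave and $\{F>0\}=\{s>0\}$ is convex. It remains to check the region $1/3<s<2/3$. There write $\log F=\ell(s,y)$ with $y=u/\sqrt\eps$. For small $t_0$ we have $\ell_s\ge1$ and $\ell_{ss}\le-1$, while $\ell_{sy}$ and $\ell_{yy}$ are $O(t_0)$. Along any straight line $\ddot s=-|\dot y|^2$. So the second derivative of $\log F$ is at most
\[
-\dot s^2-|\dot y|^2+O(t_0)\big(|\dot s||\dot y|+|\dot y|^2\big)\le0\,.
\]

Let $\E_i$ denote expectation when $(h,\theta)$ has the uniform density $w$ on its range and, independently, the $t_Q$ are i.i.d.\ with law $\pi_i$. Prior $i$ takes $F\equiv1$ with probability $1/2$, and takes this random $F$ otherwise.

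{\bf Divergence on one cap.} Observe a Poisson process of intensity $F$ on $Z$. Let $\mathsf L_i$ be its marginal likelihood under prior $i$, relative to the process of unit intensity. Then $\mathsf L_i\ge1/2$. The likelihoods of two fixed intensities $F$ and $F'$ have inner product $\exp\int_Z(F-1)(F'-1)$. Expanding the exponential gives
\begin{equation}\label{eq:chi}
\chi^2(\mathsf L_1\,\|\,\mathsf L_0)\le\sum_{k\ge1}\frac1{k!}\,\big\|(\E_1-\E_0)(F-1)^{\otimes k}\big\|_{L_2(Z^k)}^2\,.
\end{equation}

Use $z-|u|^2/2-2$ as the new last coordinate. On the cap we then have
\[
F-1=\Psi_0(z-h-\theta\cdot u)+\Xi(u)\,g_\eps(z-h-\theta\cdot u)\,,
\]
where $g_\eps(z)=g(z/\eps)$, and $\Psi_0(z)=(\Psi(z/\eps)-1)\one\{z\ge-3\}$ has bounded $L_2$ norm. We use this formula on the larger domain $\{|u|\le3\}\times\reals$, which can only increase the norms in \eqref{eq:chi}.

Expand the tensor power into $2^k$ terms, indexed by the set $I$ of factors that contain $g_\eps$. The coefficient $(\E_1-\E_0)\prod_{i\in I}\Xi(u_i)$ is at most $2$ in absolute value. By moment matching, it vanishes unless $q$ of the points $u_i$, $i\in I$, lie in the same ball. There are at most $2^k$ choices of these indices; call them $1,\dots,q$. Take Fourier transforms in $z_1,\dots,z_k$. The corresponding contribution to the squared norm is at most $C^k$ times
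\begin{multline*}
\int\Big|\widehat w\Big(\sum_i\omega_i,\sum_i\omega_iu_i\Big)\Big|^2\prod_{i\in I}|\widehat{g_\eps}(\omega_i)|^2\prod_{i\notin I}|\widehat{\Psi_0}(\omega_i)|^2\\
\times\prod_{i=3}^q\one\{|u_i-u_2|\le2\sqrt\eps\}\,du\,d\omega\,.
\end{multline*}
We integrate in three steps.
\begin{itemize}
\item Integrating $u_1$ over $\reals^{d-1}$ turns the first factor into $|\omega_1|^{-(d-1)}W(\sum_i\omega_i)$, where $W$ is integrable because $w\in L_2$.
\item The moment conditions on $g$ give $|\widehat{g_\eps}(\omega_1)|^2\lesssim\eps^{d+1}|\omega_1|^{d-1}$. The integral over $\omega_1$ is therefore $O(\eps^{d+1})$.
\item Each of $\omega_2,\dots,\omega_q$ contributes $O(\eps)$, and each of $u_3,\dots,u_q$ contributes $O(\eps^{(d-1)/2})$. Every other variable contributes $O(1)$.
\end{itemize}
The total power of $\eps$ is $(d+1)+(q-1)+(q-2)(d-1)/2=1+q(d+1)/2$. Since $\sum_kC^k/k!$ is finite,
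\begin{equation}\label{eq:chi2}
\chi^2(\mathsf L_1\,\|\,\mathsf L_0)\lesssim\eps^{1+q(d+1)/2}\,.
\end{equation}

{\bf Many caps.} Let $K=\{|u|^2\le z\le T^2\}$, with $T$ chosen so that $|K|=3n$. The affine maps $(u,z)\mapsto(u+c,\ z+2c\cdot u+|c|^2)$ preserve volume and the set $\{z\ge|u|^2\}$. Taking $6$-separated points $c$ with $|c|\le T/2$, we obtain $N\asymp n^{(d-1)/(d+1)}$ disjoint copies of $Z$ in $K$.

Multiply $\one_K$ by the corresponding images of $N$ independent draws from prior $i$. The product $\widetilde f$ is log-concave and at most one. Its mass $X$ equals $|K|-O(N)$. The density $f=\widetilde f/X$ satisfies $H_a-H_b\le\log(|K|/X)=o(1)$, so $f\in\cF$.

Take $\eps=c_0N^{-2/(2+q(d+1))}$, with $c_0$ a small constant. By \eqref{eq:chi2} and independence of the caps, the two marginal laws of the Poisson process of intensity $\widetilde f$ are within $1/4$ in total variation. With probability tending to one, this process has at least $n$ points, and so it provides $n$ i.i.d.\ samples from $f$.

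Put $Y=\int\phi(\widetilde f)$. Since $\int g=0$, the mass $X$ has the same law under both priors. Each ripple contributes $\eps^{(d+1)/2}\Theta(t_Q)$ to $Y$, so the two means of $Y$ differ by an amount of order $N\eps$. Up to a constant, each of $X$ and $Y$ is a sum of $N$ independent bounded terms. They therefore fluctuate by $O(\sqrt N)=o(N\eps)$.

For $\alpha\ne1$ we have $H_\alpha(f)=(\log Y-\alpha\log X)/(1-\alpha)$ with $X\asymp Y\asymp n$. For $\alpha=1$ we have $H_1(f)=\log X+Y/X$. In both cases $H_\alpha(f)$ concentrates, under the two priors, at values separated by an amount of order $N\eps/n$.

Suppose that an estimator has error below a small multiple of this gap with probability at least $3/4$. It then yields a test between the two priors with total error at most $1/2+o(1)$, which contradicts the total variation bound. Since
\[
N\eps/n\asymp n^{-2(q+1)/(q(d+1)+2)}\,,
\]
this proves \eqref{eq:lower}. \qed

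\end{document}
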